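# A polynomial-size formulation for long chains in kidney exchange with sublinear integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kidney exchange programs select cycles and chains of transplants by integer programming. Anderson, Ashlagi, Gamarnik, and Roth proved that a formulation based on the prize-collecting traveling salesman problem (PC-TSP) has a stronger linear relaxation than the direct edge formulation. We give a polynomial-size formulation that is at least as strong as both the PC-TSP formulation and the later position-indexed formulation. On n nodes, with arbitrary nonnegative weights and arbitrary caps on cycle and chain length, its integrality gap is O(n log log n / log n), and a polynomial-time rounding attains this ratio. For a fixed cycle cap and unbounded chains, the two earlier formulations have gap Ω(n), even when combined and lifted to any fixed level of the Lasserre hierarchy, and their bounds can exceed ours by a factor Ω(n). Under the Satisfiability Hypothesis, no bound for the weighted problem that is computable in deterministic polynomial time has gap O(n / log^{1+ε} n) for any ε > 0. The results concern the worst case, and the size of the formulation is a polynomial of high degree.

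kidney exchange | long chains | integer programming | integrality gap | color coding

> **Significance.** Exact methods for kidney exchange depend on efficiently computable upper bounds on the value of the best exchange. When chains can be long and transplants have different priorities, the standard bounds can be wrong by a factor proportional to the size of the pool. We construct a bound with a sublinear guarantee. Under a complexity assumption, no efficiently computable bound has a substantially better one.

In kidney exchange, a patient whose willing donor is incompatible can receive a kidney through a short cycle of such pairs, or through a chain started by a nondirected donor (NDD). Transplants carry weights that express their priority. The kidney exchange problem (KEP) asks for disjoint cycles and chains of maximum total weight.

The classical integer program has a variable for each possible exchange (2, 3). Its relaxation is very strong, but with long chains it has exponential size, and pricing the chain variables is NP-hard (4). Ref. 1 introduced two formulations that describe chains edge by edge, the recursive formulation and the PC-TSP formulation. Its main theorem states that the second is stronger than the first. Ref. 5 introduced the position-indexed chain-edge formulation (PICEF), which records where in a chain each edge is used. See ref. 6 for a survey of later models and ref. 7 for algorithms parameterized by the number of transplants. To our knowledge, no efficiently solvable relaxation of the weighted KEP with unbounded chains was known to have an integrality gap sublinear in the number n of nodes.

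The closest results on approximation concern the longest directed path problem, which is NP-hard to approximate within $n^{1-\varepsilon}$ (8). Color coding (9) gives the ratio $O(n/\log n)$ if all weights are one, or if the path may start anywhere. For unit weights, Matsakis and Veselý (10) recently obtained $O(n\log\log n/\log^2 n)$, also with a prescribed start. The KEP has both weights and prescribed starts. A heavy stretch of the optimal chain may lie far from every NDD, and it is useless without a route to it that does not cross it. That route can be too long for color coding.

We overcome this difficulty with a structural lemma: along any chain, almost every stretch of t edges can be separated from a route leading to it by one of $t^{O(t)}n^{O(1)}$ node sets that are computed in advance. The lemma yields a valid inequality and, with it, the *window formulation*. We strengthen the theorem of ref. 1 in three respects.

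- The window formulation is stronger than the PC-TSP formulation and PICEF combined. For a fixed cycle cap and unbounded chains, it improves the PC-TSP bound by a factor of order n on some instances, which is the largest order possible.
- At polynomial size its gap is $O(n\log\log n/\log n)$. No fixed level of the Lasserre hierarchy (11) gives the earlier formulations a sublinear gap.
- Under the Satisfiability Hypothesis (12), the exponent of log n in this guarantee is optimal.

Several ingredients are borrowed. Our node sets use color coding (9) and random separation (13). Hash families were used to build extended formulations in ref. 14, and forbidding short cycles is a standard way to tighten path relaxations (15). Breadth-first levels were used to keep parts of a path disjoint in ref. 16. The lower bounds use the switch of Fortune, Hopcroft, and Wyllie (17), repeated in the spirit of ref. 8. They also use the parity instances of refs. 18 and 19, transferred by a local reduction as in ref. 20.

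We first recall the problem and the earlier formulations. We then define the window formulation and state the results on its strength, with an example. All proofs are in *Supporting Information*.

## KEP

An instance is a directed graph $G=(V,E)$ on $n$ nodes without loops or parallel edges, rational weights $w_e\ge0$, a cycle cap $k\ge2$, and a chain cap $L\le n$. The nodes are partitioned into the NDDs $N$, which have no entering edges, and the pairs $P$. Paths are always simple. A *chain* is a path that starts in $N$ and has at most $L$ edges, so $L=n$ means that chains are unbounded. A *solution* is a node-disjoint collection of chains and of cycles with at most $k$ edges. The largest weight of a solution is OPT.

We use the notation of ref. 1. The edges entering and leaving a set $S$ are $\delta^-(S)$ and $\delta^+(S)$. The cycles with at most $k$ edges form $\mathcal C_k$, and those through $v$ form $\mathcal C_k(v)$. The variable $y_e$ selects a chain edge and $z_C$ selects a cycle. We put $f_v^i=\sum_{e\in\delta^-(v)}y_e$ and $f_v^o=\sum_{e\in\delta^+(v)}y_e$. All variables are nonnegative, and the objective is to maximize $\sum_e w_ey_e+\sum_C w_Cz_C$. The PC-TSP constraints are

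$$
f_v^o\le f_v^i,\quad f_v^i+\sum_{C\in\mathcal C_k(v)}z_C\le1\quad(v\in P),\qquad f_v^o\le1\quad(v\in N),\tag{1}
$$

$$
\sum_{e\in\delta^-(S)}y_e\ge f_v^i\qquad(S\subseteq P,\ v\in S).\tag{2}
$$

PICEF has a variable $x_{e,j}$ for using $e$ as the $j$th edge of a chain. Edges leaving $N$ are allowed only in position 1, and other edges only in positions $2,\dots,L$. All remaining $x_{e,j}$, including those with $j>L$, are zero. Its constraints are **1** and

$$
y_e=\sum_j x_{e,j}\quad(e\in E),\qquad \sum_{e\in\delta^+(v)}x_{e,j+1}\le\sum_{e\in\delta^-(v)}x_{e,j}\quad(v\in P,\ j\ge1).\tag{3}
$$

We call **1**–**3** the *combined formulation*. To impose a chain cap, ref. 1 splits $y$ into one flow per NDD and bounds the total of each flow by $L$. These additional constraints follow from **1** and **3**, because $x$ decomposes into walks of at most $L$ edges that can be grouped by their first node.

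We write $Z_{\rm rec}$, $Z_{\rm tsp}$, $Z_{\rm pi}$, and $Z_{\rm comb}$ for the optimal values of the linear relaxations of the recursive, PC-TSP, position-indexed, and combined formulations.

## Window Formulation for the KEP

Fix an integer $t\ge2$. The *window* of a chain at position $p$ consists of its edges in positions $p+1,\dots,p+t$, as far as they exist. The new constraints say that each window is a path, and that almost every window comes with a route from an NDD that avoids it.

For $U\subseteq V$, let $d_U(v)$ be the least number of edges in a path from $N$ to $v$ that avoids $U$, or $\infty$ if there is none. The *level* of $v$ is $d(v)=d_\emptyset(v)$.

Number the nodes $0,\dots,n-1$ and take a prime $\pi$ with $n<\pi\le2n$. Let $\mathcal H$ be the family of colorings

$$h(v)=((\alpha v+\beta)\bmod\pi)\bmod 2t^5,\qquad 1\le\alpha<\pi,\quad 0\le\beta<\pi .$$

Any two distinct nodes receive the same color under at most a fraction $1/(2t^5)$ of these colorings (21).

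A *template* $\tau$ consists of a node $u$, integers $0\le a\le b<n$, a coloring $h\in\mathcal H$, and distinct colors $c_1,\dots,c_t$. It defines the disjoint layers

$$U_0=\{u\},\qquad U_i=\{v\ne u:\ a\le d(v)\le b,\ h(v)=c_i\}\quad(1\le i\le t).$$

Let $U(\tau)=U_1\cup\dots\cup U_t$, and let $E_i(\tau)$ be the set of edges from $U_{i-1}$ to $U_i$. A *$\tau$-path* is a walk with between 1 and $t$ edges whose $i$th edge lies in $E_i(\tau)$. It is a path because the layers are disjoint.

The template is *anchored at $p$* if $d_{U(\tau)}(u)\le p$. One breadth-first search tests this condition. If it holds, a single route of at most $p$ edges extends every $\tau$-path to a path starting in $N$.

For each $0\le p<L$, each template $\tau$, and each $e\in\bigcup_iE_i(\tau)$, introduce a continuous variable $\xi_e^{p,\tau}\ge0$. For other edges put $\xi_e^{p,\tau}=0$. The window formulation consists of **1**–**3** and

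$$
\sum_{e\in\delta^+(v)}\xi_e^{p,\tau}\le\sum_{e\in\delta^-(v)}\xi_e^{p,\tau}\qquad(\text{all }p,\tau\text{ and }v\in U(\tau)),\tag{4}
$$

$$
x_{e,p+i}=\sum_{\tau:\ e\in E_i(\tau)}\xi_e^{p,\tau}\qquad(\text{all }e,p\text{ and }1\le i\le t),\tag{5}
$$

$$
x_{(u,v),j}=0\qquad\text{whenever }d_{\{v\}}(u)\ge j,\tag{6}
$$

$$
\sum_p\ \sum_{\tau\text{ not anchored at }p}\ \sum_{e\in E_1(\tau)}\xi_e^{p,\tau}\ \le\ \frac2t\sum_{e\in E}y_e .\tag{7}
$$

In the integer program, $x$, $y$, and $z$ are binary. Constraints **4** and **5** express any $t$ consecutive positions as a mixture of paths. Constraint **6** removes edges that no chain can use by position $j$. Constraint **7** allows at most a fraction $2/t$ of the windows to be unanchored. Its validity is the main content of the first theorem.

**Theorem 1.** *For every $t\ge2$, the integer points of the window formulation describe exactly the solutions of the KEP. Without changing the value of its relaxation, the formulation can be written with $O(n^8(2t^5)^t)$ variables and constraints, and constructed in time polynomial in this bound and the input size.*

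## Understanding the Power of the Window Formulation

**Definition 1:** As in ref. 1, one formulation is *stronger* than another, written $Z_1\prec Z_2$, if $Z_1\le Z_2$ on all instances and $Z_1<Z_2$ on some instance. The *integrality gap* of a relaxation is the supremum of $Z/\mathrm{OPT}$ over instances with $n$ nodes and $\mathrm{OPT}>0$.

Let $Z_t$ be the value of the linear relaxation of the window formulation. Put

$$m=\min\{|P|,\ |N|L\},\qquad \kappa=\min\{\max(k,t+1),\ 2\sqrt n\}.$$

**Theorem 2.** *Let $t\ge2$.*

*(i) On every instance, $\mathrm{OPT}\le Z_t\le Z_{\rm comb}\le\min\{Z_{\rm tsp},Z_{\rm pi}\}$.*

*(ii) On every instance,*
$$Z_t\le\Big(\frac{3m}{t}+\kappa\Big)\mathrm{OPT}.$$
*A solution of weight at least $Z_t/(3m/t+\kappa)$ can be found deterministically in time polynomial in $t^t$ and the input size.*

*(iii) For every $k\ge2$ and $M\ge1$ there is an instance with $M(k+5)+1$ nodes, one NDD, unbounded chains, and weights in $\{0,1\}$, on which*
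$$\mathrm{OPT}=1,\qquad Z_{\rm tsp}=Z_{\rm pi}=Z_{\rm comb}=M,\qquad Z_t\le k+5\ \text{ for all }t\ge2k+10.$$

For $t\ge2k+10$, the comparison in ref. 1 therefore extends to

$$Z_t\prec Z_{\rm tsp}\prec Z_{\rm rec}.$$

With unbounded chains one always has $Z_{\rm tsp}\le n\cdot\mathrm{OPT}$ (*Supporting Information*). For fixed $k$, the separation in part *iii* thus has the largest possible order.

Taking $t=\max\{2,\lfloor\log n/\log\log n\rfloor\}$, with binary logarithms, gives $(2t^5)^t\le n^{5+o(1)}$ and the following consequence.

**Corollary.** *The KEP with nonnegative weights and arbitrary caps has a formulation of size $n^{13+o(1)}$ that is at least as strong as the combined formulation and has integrality gap $O(n\log\log n/\log n)$. The same ratio is achieved by a deterministic polynomial-time approximation algorithm.*

A small graph shows what the earlier formulations miss. It has an entry $s$, an exit $s'$, a two-by-two grid of nodes $g_{ij}$, and a path $\theta_1\to\dots\to\theta_k$. The other edges form two rows and two columns:

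$$s\to g_{i1}\to g_{i2}\to\theta_1\quad(i=1,2),\qquad \theta_k\to g_{1j}\to g_{2j}\to s'\quad(j=1,2).$$

Only a transplant to $\theta_1$ has weight. A chain that reaches $\theta_1$ has used a whole row and can no longer get to the exit. A fractional chain can put one half on each row and each column, collect the weight, and leave. When many copies are placed in series, the fractional chain collects weight in all of them. A window longer than two copies detects that the chain must stop.

It is natural to ask whether a general lift-and-project method gives the same improvement, and whether any method does much better. Let $Z^\ell_{\rm las}$ be the value of level $\ell$ of the Lasserre hierarchy applied to the combined formulation, including all the cut constraints **2**.

The Satisfiability Hypothesis (12) states that for no $\delta>0$ can 3-SAT be solved deterministically in time $\exp(O(R^{1-\delta}))$, where $R$ is the number of literal occurrences. We follow ref. 10 in using it in place of the stronger Exponential Time Hypothesis, which recent preprints cited there report to be false.

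**Theorem 3.** *Fix $k\ge2$, and consider instances with one NDD, unbounded chains, and weights in $\{0,1\}$.*

*(i) There is an absolute constant $c$ such that, for all $\ell\ge1$ and $n>c(\ell+k)$, some instance with $n$ nodes has*
$$\mathrm{OPT}=1,\qquad Z^\ell_{\rm las}\ge\Big\lfloor\frac{n-1}{c(\ell+k)}\Big\rfloor,\qquad Z_t\le c(\ell+k)\ \text{ for all }t\ge2c(\ell+k).$$

*(ii) Under the Satisfiability Hypothesis, for no $\varepsilon>0$ does a deterministic polynomial-time algorithm always return a number between $\mathrm{OPT}$ and $O(n/\log^{1+\varepsilon}n)\cdot\mathrm{OPT}$.*

Part *i* is unconditional. It shows that the Lasserre hierarchy needs level $\Omega(\log n/\log\log n)$, and hence moment matrices of superpolynomial size, to match the corollary.

## Conclusion

The window formulation strengthens the PC-TSP and position-indexed formulations, and at polynomial size it lowers their linear integrality gap to $O(n\log\log n/\log n)$. Under the Satisfiability Hypothesis, the best gap attainable in deterministic polynomial time for the weighted KEP is therefore $n/\log^{1+o(1)}n$. We do not know whether the factor $\log\log n$ can be removed. We have made no computational experiments, and the full formulation is too large for direct clinical use.

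# Supporting Information

## Proof of Theorem 1

**Lemma 1.** *Let $v_0v_1\dots v_q$ be a chain. For $0\le p<q$, let $Q_p=v_p\dots v_{\min(p+t,q)}$. Every $Q_p$ is a $\tau$-path for some template $\tau$. For all but at most $2q/t$ values of $p$, the template can be chosen to be anchored at $p$.*

**Proof:** Write $d_i=d(v_i)$. Then $d_0=0$ and $d_{i+1}\le d_i+1$, so $d_i\le i$. Let $a_p$ and $b_p$ be the smallest and largest levels on $Q_p$. Let $j_p$ be the largest $j\le p$ with $d_j\le a_p$, which exists because $d_0=0$. Define

$$I_p=\{i:\ j_p<i\le p,\ d_i\le b_p\}.$$

By the choice of $j_p$,

$$d_i>a_p\qquad\text{for all }j_p<i\le p.\tag{S1}$$

*Choosing a template.* Let $Y\subseteq\{v_0,\dots,v_p\}$ have at most $t^4+1$ nodes. We claim that $Q_p$ is a $\tau$-path for a template with $u=v_p$, $a=a_p$, $b=b_p$, and $U(\tau)\cap Y=\emptyset$.

We want the nodes of $Q_p$ after $v_p$ to have colors that differ from one another and from all colors on $Y$. This excludes collisions for at most

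$$\binom t2+t(t^4+1)<2t^5$$

pairs of nodes. By the union bound, some $h\in\mathcal H$ has none of these collisions. Put $c_i=h(v_{p+i})$ for the nodes of the window. If the window has fewer than $t$ edges, complete the list with unused colors outside $h(Y)$, which is possible because $2t^5\ge t+t^4+1$. This proves the claim. The case $Y=\emptyset$ gives the first assertion of the lemma.

*Anchoring.* Suppose that $|I_p|\le t^4$, and apply the claim to $Y=\{v_{j_p}\}\cup\{v_i:i\in I_p\}$. Follow a shortest path from $N$ to $v_{j_p}$, and then follow the chain to $v_p$. This walk has $d_{j_p}+p-j_p\le p$ edges. The nodes of the shortest path before $v_{j_p}$ have levels below $d_{j_p}\le a_p$. Every other node of the walk lies in $Y$ or has level above $b_p$. Hence the walk avoids $U(\tau)$, and $\tau$ is anchored at $p$.

It remains to show that $|I_p|>t^4$ for at most $2q/t$ positions. Call $p$ *wide* if $b_p-a_p>t^2$, and *narrow* otherwise.

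*Wide positions.* The level rises by at most one along each edge, starts at zero, and is never negative. Its decreases along the whole chain therefore sum to at most $q$. Within a window the level can rise by at most $t$. In a wide window the maximum thus precedes the minimum, and the decreases sum to more than $t^2$. Each edge belongs to at most $t$ windows, so there are at most $tq/t^2=q/t$ wide positions.

*Narrow positions.* Fix $i\in\{1,\dots,q\}$. Suppose that $p<p'$ are narrow, $p\equiv p'\pmod t$, and $i\in I_p\cap I_{p'}$. Then $j_{p'}<i\le p$ and $p+t\le p'$. All indices of $Q_p$ lie in the interval $(j_{p'},p']$, so Eq. **S1** for $p'$ gives $a_p>a_{p'}$.

On the other hand, if $p$ is narrow and $i\in I_p$, then $a_p<d_i\le a_p+t^2$. This leaves only $t^2$ possible values for $a_p$. Consequently $i\in I_p$ for at most $t^2$ narrow positions in each residue class, and

$$\sum_{p\text{ narrow}}|I_p|\le qt^3 .$$

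At most $q/t$ narrow positions can have $|I_p|>t^4$. Adding the wide positions proves the lemma. ∎

**Correctness.** Take a solution of the KEP and define $x$, $y$, and $z$ from it. They satisfy **1**–**3**. Constraint **6** holds because the part of a chain before its $j$th edge $(u,v)$ has $j-1$ edges and avoids $v$. For every window $Q_p$ of every chain, choose $\tau$ by Lemma 1 and add the incidence vector of $Q_p$ to $\xi^{p,\tau}$. Then **4** and **5** hold, and summing the bound of Lemma 1 over the chains gives **7**.

Conversely, take an integer point. By **1**, the selected edges and cycles form disjoint paths and cycles. By **3**, a selected edge in position $j>1$ is preceded by one in position $j-1$. Hence the edges selected by $y$ form paths that start in $N$ and have at most $L$ edges.

**Size.** There are at most $4n^5(2t^5)^t$ templates and at most $n$ positions. Each pair $(p,\tau)$ contributes $O(n^2)$ variables and constraints.

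By the max-flow min-cut theorem, the constraints **2** for a node $v$ hold exactly when the capacities $y$ admit a flow of value $f_v^i$ from $N$ to $v$. They can therefore be replaced by $O(n^3)$ flow variables and constraints.

Cycles are written compactly as in ref. 5. We may assume $k\le n$. For each $r\in P$, use a position-indexed flow whose paths represent the closed walks from $r$ with at most $k$ edges. The total flow entering $v$ replaces $\sum_{C\in\mathcal C_k(v)}z_C$, and the weight of the flow replaces $\sum_Cw_Cz_C$. Every such walk splits into cycles of $\mathcal C_k$ with the same total weight and the same use of each node. Conversely, every cycle of $\mathcal C_k$ is such a walk. This replacement has size $O(n^4)$ and preserves the value of the relaxation. With integral flows it also preserves the integer solutions. ∎

In the remaining proofs we use the variables $z_C$.

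## Proof of Theorem 2

Part *i* follows from Theorem 1, since the window formulation contains the combined formulation.

### Decomposing a fractional point

Fix a feasible point of the relaxation, and put

$$X_j=\sum_ex_{e,j},\qquad W_j=\sum_ew_ex_{e,j}.$$

By **1** and **3**, we have $|N|\ge X_1\ge X_2\ge\cdots$ and $\sum_jX_j=\sum_ey_e\le|P|$. Thus $\sum_jX_j\le m$.

By **4**, each $\xi^{p,\tau}$ is a nonnegative combination of at most $|E|$ incidence vectors of $\tau$-paths. To find it, repeatedly follow positive edges from $U_0$ as far as possible and subtract the smallest value on the path.

Let $\mathcal Q_p$ be the list of all paths obtained for position $p$, each with its template and its coefficient $\lambda_Q$. We say that the $i$th edge of $Q\in\mathcal Q_p$ has position $p+i$. By **5**, for $1\le i\le t$ the paths of $\mathcal Q_p$ that use $e$ in position $p+i$ have total coefficient $x_{e,p+i}$. In particular, no path extends beyond position $L$, and

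$$\sum_{Q\in\mathcal Q_p}\lambda_Q=X_{p+1},\qquad \sum_{Q\in\mathcal Q_p}\lambda_Q\,w(Q)=\sum_{i=1}^tW_{p+i}.\tag{S2}$$

### Proof of part *ii*

Start from an optimal fractional point. We construct several solutions and return the best of them. Let $\omega$ be its weight.

*Positions after $t$.* For each $Q\in\mathcal Q_p$ whose template is anchored at $p$, prepend a shortest route that avoids $U(\tau)$. The result is a path from $N$ with at most $L$ edges, which we take as a candidate. Weights are nonnegative, so $w(Q)\le\omega$.

For each edge $e=(u,v)$ with $x_{e,j}>0$, constraint **6** gives a chain of at most $j$ edges that ends with $e$. We take this chain as a candidate too, so $w_e\le\omega$. Hence every path in every $\mathcal Q_p$ has weight at most $t\omega$.

The coefficients of all paths sum to $\sum_pX_{p+1}\le m$. By **7**, those of the unanchored paths sum to at most $2m/t$. Every position $j$ with $t<j\le L$ belongs to $t$ windows, so Eq. **S2** gives

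$$t\sum_{j>t}W_j\le\sum_p\sum_{Q\in\mathcal Q_p}\lambda_Q\,w(Q)\le m\omega+\frac{2m}t\,t\omega=3m\omega.\tag{S3}$$

*The first $t$ positions and the cycles.* The paths in $\mathcal Q_0$ are chains. Give them their coefficients $\lambda_Q$, and give the cycles their coefficients $z_C$. By **1**, the members of this family that contain any given node have total coefficient at most one. The weighted total of the family is

$$F=\sum_{j\le t}W_j+\sum_Cw_Cz_C .$$

Consider a subfamily whose members have at most $r$ nodes. Repeatedly select a heaviest remaining member and discard all members that meet it, itself included. Each step discards total coefficient at most $r$, and no discarded member is heavier than the selected one. This greedy solution has at least $1/r$ of the weighted total of the subfamily.

Applying this to the whole family gives $F\le\max(k,t+1)\,\omega$. Applying it to the members with at most $\sqrt n$ nodes bounds their contribution by $\sqrt n\,\omega$. The larger members have total coefficient at most $\sqrt n$, so taking the heaviest of them as a candidate bounds their contribution by $\sqrt n\,\omega$ as well. Therefore $F\le\kappa\omega$. Together with Eq. **S3**,

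$$Z_t=F+\sum_{j>t}W_j\le\Big(\kappa+\frac{3m}t\Big)\omega .$$

Solving the linear program, decomposing its flows, and forming the candidates take time polynomial in the size of the program. ∎

### Traps in series

Let $D$ be a directed graph with three distinct nodes: an entry $s$ with no entering edge, an exit $s'$ with no leaving edge, and a marked node reachable from $s$. Put $\gamma=|V(D)|-1$.

The instance $D^M$ consists of $M$ copies of $D$, with the exit of each copy identified with the entry of the next. The first entry is the only NDD, and chains are unbounded. Edges entering marked nodes have weight one, and all other edges have weight zero. There are $M\gamma+1$ nodes, and isolated pairs may be added without affecting anything below.

We call $D$ a *trap* if its marked node lies on no path from $s$ to $s'$ and on no cycle with at most $k$ edges.

**Lemma 2.** *If $D$ is a trap, then $D^M$ has $\mathrm{OPT}=1$ and $Z_t\le\gamma$ for all $t\ge2\gamma$.*

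**Proof:** Permitted cycles have weight zero. A chain can reach the first marked node, and a chain that visits a marked node cannot leave that copy. Thus $\mathrm{OPT}=1$.

Take a feasible fractional point and a position $j\le L$, and put $p=\max(0,j-\gamma)$. Suppose that the edge of $Q\in\mathcal Q_p$ in position $j$ enters a marked node. The part of $Q$ up to that node starts at the NDD or has $\gamma+1$ distinct nodes. A copy without its exit has only $\gamma$ nodes, so in both cases this part contains the entry of the copy. Hence $Q$ never reaches the exit of the copy, and it has no edge in position $j+\gamma$.

Since $j+\gamma\le p+t$, the paths in $\mathcal Q_p$ with an edge in position $j$ and none in position $j+\gamma$ have total coefficient $X_j-X_{j+\gamma}$. Therefore $W_j\le X_j-X_{j+\gamma}$. Summing over $j$ bounds the objective by $X_1+\dots+X_\gamma\le\gamma$. ∎

### Proof of part *iii*

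Let $D$ be the grid example of the main text, with $\theta_1$ marked, so that $\gamma=k+5$. Every cycle contains all the nodes $\theta_i$ and a grid node, and so has more than $k$ edges. Every path from $s$ to $\theta_1$ contains both grid nodes of some row. Every path from $\theta_k$ to $s'$ contains a grid node of each row. Thus $D$ is a trap, and Lemma 2 gives the claims on OPT and $Z_t$.

For $i=1,2$, consider the walk that traverses each copy by row $i$, the $\theta$-path, and column $i$. It has $M\gamma\le L$ edges. Let $x$ be the average of the position vectors of the two walks, and let $z=0$. Then $y$ is one half on row and column edges and one on the $\theta$-paths. Every pair has inflow one, and **1** and **3** hold.

For **2**, it suffices to send one unit of flow from $s$ to each other node of $D$ within the capacities $y$, because these flows can be concatenated across copies. Send one half along each of the following routes.

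| Target | First route | Second route |
|---|---|---|
| $\theta_i$ | row 1, $\theta$-path | row 2, $\theta$-path |
| $g_{11}$ | $s,g_{11}$ | row 2, $\theta$-path, $g_{11}$ |
| $g_{12}$ | $s,g_{11},g_{12}$ | row 2, $\theta$-path, $g_{12}$ |
| $g_{21}$ | $s,g_{21}$ | $s,g_{11},g_{21}$ |
| $g_{22}$ | $s,g_{21},g_{22}$ | $s,g_{11},g_{12},g_{22}$ |
| $s'$ | $s,g_{21},s'$ | $s,g_{11},g_{12},g_{22},s'$ |

In each case the two routes share only edges of the $\theta$-path, so the capacities are respected. The point has value $M$, and **1** alone bounds the value by $M$. Hence $Z_{\rm comb}=Z_{\rm tsp}=Z_{\rm pi}=M$. ∎

### The PC-TSP gap is at most *n*

Let chains be unbounded, let $(y,z)$ satisfy **1** and **2**, and suppose that $y_e>0$ for $e=(u,v)$. Let $S=\{r:d_{\{v\}}(r)=\infty\}$. Then $v\in S\subseteq P$, and every edge entering $S$ ends at $v$. If $u\in S$, the left side of **2** is at most $f_v^i-y_e$, a contradiction. So $e$ lies on a chain, and $w_e\le\mathrm{OPT}$. Also $w_C\le\mathrm{OPT}$ for each $C\in\mathcal C_k$, and $\sum_ey_e+\sum_Cz_C\le n$ by **1**. Hence $Z_{\rm tsp}\le n\cdot\mathrm{OPT}$.

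## Proof of Theorem 3

### A graph that encodes a formula

The following construction is a streamlined form of the reduction in ref. 17. Let $\varphi$ be a 3-CNF formula with $\nu$ variables, $J$ clauses, and $R$ literal occurrences, in which every variable occurs.

The graph $D_\varphi$ has *ports* $b_0,\dots,b_R$ and $c_0,\dots,c_R$. Its entry is $b_0$ and its exit is $c_0$. Each occurrence $o\in\{1,\dots,R\}$ has a *switch* with six nodes of its own, $r_\sigma,u_\sigma,v_\sigma$ for $\sigma\in\{0,1\}$. For both values of $\sigma$ the switch has the edges of

- the *forward route* $b_{o-1}\to r_\sigma\to u_{1-\sigma}\to b_o$,
- the *backward route* $c_o\to v_{1-\sigma}\to r_{1-\sigma}\to c_{o-1}$, and
- *lane* $\sigma$, which is the edge $u_\sigma\to v_\sigma$.

The switch is in *state* $\sigma$ when the two routes with index $\sigma$ are used. They are disjoint and leave exactly the two nodes of lane $\sigma$ free.

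Add *checkpoints* $g_1,\dots,g_{\nu+J}$ and put $g_0=b_R$. For variable $i$ and each of its two values, add a route from $g_{i-1}$ to $g_i$. It first visits a new private node, and then passes through lane 0 of every occurrence that this value makes false. For clause $j$ and each occurrence in it, add a three-edge route from $g_{\nu+j-1}$ to $g_{\nu+j}$ through lane 1 of that occurrence. Finally add the route

$$g_{\nu+J}\to\theta_1\to\dots\to\theta_k\to c_R$$

and mark $\theta_1$. The marked node lies on no cycle with at most $k$ edges, and

$$\gamma=8R+3\nu+J+k+1=O(R+k).$$

Every truth assignment $\eta$ defines a walk $T(\eta)$ from the entry to the exit through $\theta_1$. Give each switch the truth value of its literal as its state. The walk consists of the following *segments*, in order:

1. the forward routes of switches $1,\dots,R$;
2. the variable routes chosen by $\eta$;
3. for each clause, the route of its first true literal, or of its first literal if none is true;
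4. the route through $\theta_1$;
5. the backward routes of switches $R,\dots,1$.

Each segment is a path with fixed endpoints that is determined by at most three variables. Each edge can belong to only one segment. A node is repeated only when a clause is false. In that case the two nodes of lane 1 of its first occurrence are visited twice.

**Lemma 3.** *$D_\varphi$ is a trap if and only if $\varphi$ is unsatisfiable.*

**Proof:** If $\eta$ satisfies $\varphi$, then $T(\eta)$ is a path from the entry to the exit through $\theta_1$.

Conversely, take such a path and split it at $\theta_1$ into a first part $A$ and a second part $B$. We show by induction on $o$ that $A$ begins with forward routes of switches $1,\dots,o$, and that $B$ ends with the matching backward routes.

Suppose that $A$ has reached $b_{o-1}$ and that $B$ contains $c_{o-1}$. In switch $o$, the next node of $A$ is some $r_\sigma$, so the node of $B$ before $c_{o-1}$ is $r_{1-\sigma}$. The rest is forced.

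- The successors of $r_\sigma$ are $c_{o-1}\in B$ and $u_{1-\sigma}$, so $A$ continues to $u_{1-\sigma}$.
- The predecessors of $r_{1-\sigma}$ are $b_{o-1}\in A$ and $v_{1-\sigma}$, so $B$ comes from $v_{1-\sigma}$.
- The predecessors of $v_{1-\sigma}$ are $u_{1-\sigma}\in A$ and $c_o$, so $B$ comes from $c_o$.
- The successors of $u_{1-\sigma}$ are $v_{1-\sigma}\in B$ and $b_o$, so $A$ continues to $b_o$.

This completes the induction and gives every switch a state.

After $b_R$, the path $A$ can enter a switch in state $\sigma$ only at $u_\sigma$. The ports and the nodes $r_0,r_1$ are occupied, so it must cross lane $\sigma$ and continue on the same variable or clause route. To reach $\theta_1$, it therefore follows one complete route for each variable and each clause. The variable routes define an assignment under which every false occurrence has state 0. Each clause has an occurrence in state 1, and this occurrence must be true. ∎

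### Proof of part *i*

Write all constraints of the combined formulation, including the bounds $0$ and $1$ on the variables, as linear inequalities $g\ge0$. Level $\ell$ of the Lasserre hierarchy maximizes $\Lambda(\text{objective})$ over linear functionals $\Lambda$ on polynomials of degree at most $2\ell+2$ in the Boolean variables $x,y,z$, subject to

$$\Lambda(1)=1,\qquad\Lambda(\psi^2)\ge0\quad(\deg\psi\le\ell+1),\qquad\Lambda(g\psi^2)\ge0\quad(\deg\psi\le\ell).$$

We use the following theorem of Grigoriev (18) and Schoenebeck (19).

> For every even $\Delta\ge6$ there is an unsatisfiable system of $O(\Delta)$ linear equations modulo 2, each in three distinct variables, with the following property. There is a linear functional $\tilde{\mathbb E}$ on real functions of the assignment of degree at most $\Delta$ such that $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[\psi^2]\ge0$ when $\deg\psi\le\Delta/2$, and $\tilde{\mathbb E}[\chi\psi]=0$ when $\chi$ is the indicator that a given equation is violated and $\deg\psi\le\Delta-3$.

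Take $\Delta=6\ell+6$. Form $\varphi$ by replacing each equation with the four clauses that exclude its violating assignments. Then $D_\varphi$ is a trap with $\gamma\le c(\ell+k)$ for an absolute constant $c$. Take $M=\lfloor(n-1)/\gamma\rfloor$ copies and pad to $n$ nodes. Lemma 2 gives the claims on OPT and $Z_t$, so it remains to prove $Z^\ell_{\rm las}\ge M$.

Each variable occurs equally often with both signs, so its two routes have equal length. Thus the length of every segment is independent of $\eta$, and $T(\eta)$ has $8R+2\nu+k+1\le\gamma$ edges.

Follow $T(\eta)$ through all $M$ copies. The resulting walk has at most $L$ edges and repeats no edge. Let $x(\eta)$ and $y(\eta)$ record its edges with and without their positions, and let $z(\eta)=0$. Every coordinate is a Boolean function of at most three variables. We may therefore define

$$\Lambda(\psi)=\tilde{\mathbb E}\big[\psi(x(\eta),y(\eta),0)\big].$$

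The substitution at most triples degrees, so the first two conditions on $\Lambda$ hold. The objective equals $M$ for every $\eta$, so $\Lambda(\text{objective})=M$.

Call a function of $\eta$ *certified* if it is a sum of terms of two kinds:

- nonnegative functions of at most three variables;
- products $\chi f$, where $\chi$ is a violation indicator and $f$ depends on at most three variables.

A term of the first kind is the square of a function of degree at most three. Hence every certified function $\Gamma$ satisfies $\tilde{\mathbb E}[\Gamma\psi^2]\ge0$ for $\deg\psi\le3\ell$. It suffices to show that every constraint $g$ becomes certified under the substitution.

*Bounds and flow constraints.* The bounds on the variables become nonnegative functions of at most three variables. The walk has fixed length and fixed endpoints. Therefore **3**, the inequalities $f_v^o\le f_v^i$, and the NDD constraint all become nonnegative constants.

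*Capacity constraints.* The function $1-f_v^i$ depends on at most three variables. It is always nonnegative unless $v$ lies on lane 1 of a switch. In that case it depends on the variables of the clause containing that occurrence, and it is negative only if the corresponding equation is violated. With $\chi$ the violation indicator of that equation,

$$1-f_v^i=(1-\chi)(1-f_v^i)+\chi(1-f_v^i)$$

is certified.

*Cut constraints.* Fix $v\in S\subseteq P$. For each segment $\rho$ of the whole walk, let $e_\rho$ count its edges in $\delta^-(S)$, and let $a_\rho$ count its edges entering $v$. Both counts depend on the same set of at most three variables, and

$$g=\sum_\rho e_\rho-f_v^i=\sum_\rho(e_\rho-a_\rho).$$

Suppose first that no endpoint of a segment lies in $S$. Each segment starts outside $S$ and visits $v$ at most once, so $e_\rho\ge a_\rho$ for every $\eta$. Thus $g$ is certified.

Otherwise, let $\rho_0$ be the first segment whose last node lies in $S$. This choice does not depend on $\eta$. The NDD is not in $S$, so $\rho_0$ starts outside $S$, and $e_{\rho_0}\ge1$ for every $\eta$. Then

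$$g=(e_{\rho_0}-1)+\sum_{\rho\ne\rho_0}e_\rho+(1-f_v^i)$$

is certified as well. Hence $\Lambda$ is feasible, and $Z^\ell_{\rm las}\ge M$. ∎

### Proof of part *ii*

Suppose that a deterministic polynomial-time algorithm returns a number $Z$ with

$$\mathrm{OPT}\le Z\le\frac{Kn}{\log^{1+\varepsilon}n}\,\mathrm{OPT},$$

where we may assume that $K$ and $\varepsilon$ are positive rationals. Given a 3-CNF formula $\varphi$ with $R$ occurrences, build $D_\varphi$, for which $\gamma=O(R)$. Put

$$n=2^{\lceil(4K\gamma)^{1/(1+\varepsilon)}\rceil},\qquad M=\lfloor(n-1)/\gamma\rfloor .$$

For large $R$ we have $M\ge n/(2\gamma)$. Run the algorithm on $D_\varphi^M$, padded to $n$ nodes.

If $\varphi$ is satisfiable, one chain visits every marked node, so $Z\ge M$. If it is not, Lemmas 2 and 3 give $\mathrm{OPT}=1$, so $Z\le n/(4\gamma)<M$. Comparing $Z$ with $M$ decides satisfiability in time $n^{O(1)}=\exp(O(R^{1/(1+\varepsilon)}))$, contrary to the Satisfiability Hypothesis. ∎
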